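# Polynomial-time training of narrow ReLU networks to global optimality in the teacher-student setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics describes the global minimizers of the regularized empirical risk of a one-hidden-layer network, but does not say whether they can be found. The question is hardest when the number of samples is proportional to the number of teacher parameters. Minimizers then memorize the data and may also specialize to the teacher, and simulations show gradient methods stalling near the specialization transition. We prove that, for ReLU networks, this regime has no hard phase for training. Consider a teacher of large fixed width $K$, and any sample-to-parameter ratio, weight decay, label noise and accuracy $\varepsilon$. An algorithm polynomial in the input dimension returns a student of width $O(K)$ whose regularized risk is within $\varepsilon$ of the minimum over all widths. The result covers regression and classification with convex Lipschitz losses, and the square loss after clipping the output. Its core is an inequality for the ReLU kernel, which shows that teacher directions invisible to gradients and Hessians cannot lower the risk.

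## 1 Introduction and related works

Pérez Ortiz et al. [1] use the replica method to study empirical risk minimization (ERM) with weight decay. Their networks have $K$ hidden units in dimension $N$ and are trained on $P=\tilde\alpha NK$ samples, with $N\to\infty$ before $K\to\infty$. They find a memorization phase and a specialization phase. In their experiments, gradient descent matches the predicted minimizers in the first phase, but reaches the second only well after the predicted transition. They also report a hard phase for Langevin dynamics. This leaves open whether any efficient algorithm attains the minimal risk throughout the phase diagram.

There are two possible obstructions. Memorization contributes a term of order one to the risk, and optimizing that term is a spin glass problem. In addition, the best network could use teacher directions that no efficient method detects. We show that neither obstruction occurs for ReLU, provided the student may be a constant factor wider than the teacher.

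**Related works —** ERM over all widths is a convex problem in a measure over neurons, but finding the best neuron to add is intractable in general [2]. Exact convex reformulations have size exponential in the dimension [3], and worst-case training is hard [4]. Mean-field convergence theorems give no polynomial running time [5]. The quadratic activation is an exception, because it reduces to convex matrix sensing [6]. For ReLU and Gaussian inputs with $P\propto N$, the closest guarantee we know is due to Kim and Pilanci [7]. They train both layers and approximate the optimum within a factor $O(\sqrt{\log P})$.

Other works learn the teacher from polynomially many samples [8, 9], or minimize the risk when there are so many samples that the minimizer is close to the teacher [10]. Message passing targets the Bayes estimator [11]. These results do not minimize the empirical risk in a regime where memorization matters.

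Our method builds on algorithms for spin glasses. Subag [12] showed that a spherical model with mixture $\xi$ can be optimized efficiently when $(\xi'')^{-1/2}$ is concave. Our ascent adapts the message passing versions in [13, 14]. Related algorithms treat random equations [15] and projection pursuit [16]. We also use the ground state formula of Chen and Sen [17], Gaussian conditioning [18], the idea of bounding a landscape conditionally on an algorithm's history [19], and the outlier mechanism of [20].

**Our contributions —**

- We prove that the global minimum of the risk is attained in polynomial time, to any fixed accuracy, at every $\tilde\alpha$ and every weight decay. No replica prediction is assumed.
- We prove a local-to-global principle for the teacher's signal. Once gradients and Hessian eigenvectors reveal nothing more about the teacher, its remaining directions do not help to lower the risk, even at large overlap.
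- We certify optimality without computing the optimum or locating any phase boundary.

## 2 Setting and main results

### 2.1 Empirical risk minimization with weight decay

Let $\sigma(t)=\max(t,0)$. The inputs $x_1,\dots,x_P$ are independent $\mathcal N(0,I_N)$ vectors, and form the rows of $X$. We write $\alpha=P/N=\tilde\alpha K$, ignoring integer parts, and $\hat{\mathbb E}$ for the average over the samples. The teacher is
$$
f^\star(x)=\frac1{\sqrt K}\sum_{k\le K}A_k\,\sigma(w_k^\star\cdot x)-B^\star ,
$$
where $B^\star$ makes $f^\star$ centered. For a fixed constant $A$, we assume that $0\le A_k\le A$ and that the $w_k^\star$ are unit vectors whose Gram matrix has norm at most $A$. The main example of [1], Gaussian weights with all-ones readouts, satisfies this with probability tending to one once the norms are absorbed into the $A_k$.

Put $\tilde y_\mu=f^\star(x_\mu)+\sqrt\Delta\,\zeta_\mu$, with independent standard Gaussian $\zeta_\mu$. Let $\ell_0\ge0$ be convex and Lipschitz. We consider two tasks.

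- *Regression.* Here $y=\tilde y$, $\Delta\ge0$ and $\ell(y,f)=\ell_0(y-f)$, with $\ell_0(t)\to\infty$ as $t\to\pm\infty$.
- *Classification.* Here $y=\operatorname{sign}\tilde y$, $\Delta>0$ and $\ell(y,f)=\ell_0(yf)$, with $\ell_0(t)\to\infty$ as $t\to-\infty$.

These include the Huber, absolute, hinge and logistic losses. The student and its risk are as in [1], except that the width $M$ is free:
$$
f_W(x)=\frac1{\sqrt M}\sum_{j\le M}\sigma\Big(\frac{w_j\cdot x}{\sqrt N}\Big)-B_W,\qquad
\mathcal L(W)=\hat{\mathbb E}\,\ell(y,f_W)+\frac{\lambda}{2P}\|W\|_F^2 .
$$
The bias $B_W$ centers $f_W$ under the Gaussian law. Let $\mathcal L^*$ be the infimum of $\mathcal L(W)$ over all $M$ and all $W\in\mathbb R^{M\times N}$.

### 2.2 Main results: global optimality in polynomial time

**Theorem 1.** *Fix $\tilde\alpha,\lambda,\varepsilon>0$, the constant $A$, and a task as above. There are $K_0$ and $C$ such that, for every $K\ge K_0$, a randomized algorithm using polynomially many arithmetic operations in $N$ has the following property. For all large $N$ and every teacher, with probability at least $1-\varepsilon$, it maps the training set to a student $\hat W$ of width at most $CK$ with*
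$$
\mathcal L(\hat W)\le \mathcal L^*+\varepsilon .
$$

In particular, $\hat W$ does as well, up to $\varepsilon$, as the global minimizer of width $K$ studied in [1]. The degree of the polynomial depends on $K$ and on the fixed parameters.

**Corollary 2.** *For regression with the square loss, the same conclusion holds if the output of $\hat W$ is clipped to an interval independent of $K$ and $N$. The benchmark $\mathcal L^*$ remains the infimum over unclipped students.*

*Proof.* Apply Theorem 1 to the Huber loss with threshold $R$, which is at most $t^2/2$, and clip the output to $[-R/2,R/2]$. On samples with $|y|\le R/2$, the clipped square loss is at most the Huber loss. The other samples contribute at most $2\hat{\mathbb E}[y^2;|y|>R/2]$. This is small for large $R$, uniformly in $K$, because $f^\star$ is centered and has bounded Lipschitz constant. ∎

## 3 The algorithm and the role of the ReLU kernel

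It suffices to prove Theorem 1 with $O(\varepsilon)$ in place of $\varepsilon$. After rescaling and mollifying, we may assume that $\ell_0$ is 1-Lipschitz with bounded second derivative. If $\Delta=0$, we add label noise of variance $\varepsilon^2$. The algorithm first rotates the inputs at random, so the teacher's span is uniformly distributed. Constants $C$ never depend on $K$ or $N$. Omitted proofs are in the supplementary material (SM).

**Convex formulation —** Let $Z\sim\mathcal N(0,1)$. For $|w|\le1$, define
$$
\phi(t,s)=\mathbb E\,\sigma(t+\sqrt{1-s}\,Z)-\mathbb E\,\sigma(Z),\qquad \phi_w^{(n)}(x)=\partial_t^n\phi(w\cdot x,|w|^2).
$$
Thus $\phi_w=\phi_w^{(0)}$ is a centered neuron if $|w|=1$, and a smoothed neuron otherwise. Hermite expansion gives
$$
\mathbb E\big[\phi^{(n)}_w\phi^{(n)}_{w'}\big]=g^{(n)}(w\cdot w'),\qquad g(0)=0,\quad g'(q)=\frac14+\frac{\arcsin q}{2\pi},\quad g''(q)=\frac1{2\pi\sqrt{1-q^2}}, \tag{1}
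$$
where we require $|w|,|w'|<1$ if $n\ge1$. For a positive measure $\nu$ of mass $|\nu|$, set
$$
f_\nu=\sqrt K\int\phi_w\,d\nu(w),\qquad J(\nu)=\hat{\mathbb E}\,\ell(y,f_\nu)+\frac{\lambda}{2\tilde\alpha}|\nu|^2 .
$$
The functional $J$ is convex. Fix $s_*<1$, and let $\mathbb B=\{|w|^2\le s_*\}$. Call $\nu$ *spread* if it is supported on $\{|w|^2=s_*\}$ and
$$
|\nu|\le C_0,\qquad \Big\|\int ww^\top d\nu\Big\|\le C_0K^{-1/2}.
$$

**Lemma 3.** *There is $C_0$ such that the following holds for every $s_*$ close enough to 1, with probability $1-O(\varepsilon)$. Some spread measure $\nu$ has $J(\nu)\le\mathcal L^*+\varepsilon$. Conversely, from a given finitely supported $\nu$ on $\mathbb B$ with $|\nu|\le C_0$, one can sample a student of width at most $CK$ with $\mathcal L\le J(\nu)+\varepsilon$.*

We choose $s_*$ so that also $C_0\sqrt{(1-s_*)/\tilde\alpha}\le\varepsilon$.

**The search tree —** A *state* is a pair of subspaces $U\subset\mathbb R^P$ and $V\subset\mathbb R^N$ with $X^\top U\subset V$. We write $\Pi$ for orthogonal projections. Functions are identified with their vectors of sample values, and products of such vectors are entrywise.

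To *query* $u\in\mathbb R^P$, normalize $\Pi_U^\perp u$ to a unit vector $\hat u$. If the projection vanishes, take any unit vector of $U^\perp$. Then add $\hat u$ to $U$ and $X^\top\hat u$ to $V$. The *new direction* is $\Pi_V^\perp X^\top\hat u$, normalized. The root of the tree is obtained from the zero subspaces by querying $y$.

At a state, the *grid* consists of the points of $\mathbb B\cap V$ whose Gram–Schmidt coordinates are multiples of $K^{-4}/\sqrt{\dim V}$. Let $J_V$ be the infimum of $J$ over measures on $\mathbb B\cap V$. By convex programming on the grid, compute $\nu_V$ with $J(\nu_V)\le J_V+K^{-3}$. Define
$$
r_\mu=-\partial_f\ell\big(y_\mu,f_{\nu_V}(x_\mu)\big)\in[-1,1],\qquad \Psi(w)=\sqrt\alpha\;\hat{\mathbb E}[r\phi_w].
$$
The function $\Psi$ measures the gain from adding the neuron $w$. Every grid point $a$ gives two kinds of children, built with $r$ held fixed.

1. *Ascent.* Choose $1\le L\le K$ and $\delta_0,\dots,\delta_{L-1}\in K^{-1}\mathbb Z_{\ge0}$ with $|a|^2+\sum_j\delta_j^2\le s_*$. Start from $a_0=a$. At step $j$, query $r\phi'_{a_j}$, let $v_j$ be the new direction, and put $a_{j+1}=a_j+\delta_jv_j$.

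2. *Spectral step.* Let $D=\operatorname{diag}(r\phi''_a)$, and let $H_a$ be the compression to $V^\perp$ of
$$
(NP)^{-1/2}\big(X^\top DX-(\operatorname{tr}D)\,I\big).
$$
Add a random vector of $V^\perp$ to $V$. From it, run $O_K(\log N)$ steps of the power method for $H_a+KI$. Each step is one query.

We choose the number of power steps level by level. It is large enough that, with probability tending to one, every run at that level reaches a Rayleigh quotient within $1/K$ of $\lambda_{\max}(H_a)$.

The algorithm explores the tree to depth $CK^5$, selects the $\nu_V$ with the smallest $J$, and converts it to a student by Lemma 3. For fixed $K$, all the subspaces have dimension $O(\log N)$. The grids and the tree therefore have polynomial size.

**Saturated states —** Let the columns of $O$ be an orthonormal basis of the teacher's span. For the analysis only, define
$$
E=\Pi_V^\perp\operatorname{span}(w_1^\star,\dots,w_K^\star),\qquad \operatorname{vol}(V)=\det(O^\top\Pi_V^\perp O).
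$$
We call $E$ the *hidden space*. Both $J_V$ and $\log\operatorname{vol}(V)$ are nonincreasing down the tree. A state is *saturated* if no child lowers either of them by more than $K^{-3}$.

**Lemma 4.** *With probability tending to one, the explored tree contains a saturated state and its children.*

From now on, $o(1)$ denotes an error that tends to zero in probability as $N\to\infty$ and then $K\to\infty$, uniformly over states, grid points and spread measures. At a state, let $\tau$ be the largest value of $\Psi$ on the sets $\mathbb B\cap V'$, where $V'$ ranges over its children.

**Proposition 5.** *Outside an event of probability $O(\varepsilon)$, every saturated state and every spread measure $\nu$ satisfy*
$$
\int(\Psi-\tau)\,d\nu\le|\nu|\sqrt{1-s_*}+o(1).
$$

*Proof of Theorem 1.* Take a saturated state, and take $\nu$ from Lemma 3. Let $w$ attain $\tau$. On the segment from $\nu_V$ to $|\nu|\delta_w$, the functional $J$ stays above $J(\nu_V)-2K^{-3}$ and has second derivative at most $CK$. Evaluating at parameter $K^{-2}$ shows that its initial derivative is at least $-C/K$.

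The derivative from $\nu_V$ toward $\nu$ differs from this one by $-\tilde\alpha^{-1/2}\int(\Psi-\tau)\,d\nu$. Convexity and Proposition 5 give
$$
J(\nu)\ge J(\nu_V)-\varepsilon-o(1).
$$
Both parts of Lemma 3 now finish the proof. ∎

**Two inequalities for the ReLU kernel —** To prove Proposition 5, we split a neuron as $w=a+c+z$, with $a\in V$, $c\in E$ and $z\perp V+E$. In the variable $z$, the function $\Psi$ behaves like a spherical spin glass. The ascent reaches its ground state because
$$
g''(q)^{-1/2}=\sqrt{2\pi}\,(1-q^2)^{1/4}\quad\text{is concave and decreasing on }[0,1]. \tag{2}
$$
The algorithm has no access to $c$. Saturation controls the gain from $c$ to second order at $c=0$. The next inequality extends this control to every $c$.

**Lemma 6.** *Let $0\le s\le q<1$ and $\delta^2\le\int_s^q\big(1-g''(x)/g''(q)\big)dx$. Let $p=\sqrt s\,p'$, where $p'^2+t^2\le1$. Then*
$$
\frac{g''(p+\delta t)}{g''(p)}\le\sqrt{\frac{g''(q)}{g''(s)}} .
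$$

*Proof.* We may assume $q>s$. Put $\omega=\sqrt{(1-q^2)/(1-s^2)}<1$. The claim is that
$$
1-(p+\delta t)^2-\omega(1-p^2)\ge0 .
$$
Since $p'^2+t^2\le1$, the left side is at least
$$
(1-\omega)(1-s)\,p'^2-2\sqrt s\,\delta\,p't+(1-\omega-\delta^2)\,t^2 .
$$
This quadratic form is nonnegative when its determinant is, that is, when
$$
\delta^2\le\frac{(1-\omega)^2(1-s)}{1-\omega(1-s)} . \tag{3}
$$
Write $s=\cos\vartheta_1$ and $q=\cos\vartheta_2$. The hypothesis reads $\delta^2\le q-s-(\vartheta_1-\vartheta_2)\sin\vartheta_2$. Using $\vartheta_1-\vartheta_2\ge\sin(\vartheta_1-\vartheta_2)$, we obtain
$$
\delta^2\le q\big(1-\cos(\vartheta_1-\vartheta_2)\big)
=q\,\frac{(\sin\vartheta_1-\sin\vartheta_2)^2}{1+\cos(\vartheta_1+\vartheta_2)}
=\frac{q(1-\omega)^2(1-s^2)}{1+sq-\omega(1-s^2)} .
$$
This implies (3), because
$$
1+sq-\omega(1-s^2)-q(1+s)\big(1-\omega(1-s)\big)=(1-q)\big(1-\omega(1-s^2)\big)\ge0 .\qquad∎
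$$

## 4 Discussion and conclusion

For narrow ReLU teachers, neither memorization nor specialization prevents efficient minimization of the regularized risk. The proof does not require the algorithm to learn everything that the data reveal about the teacher. It shows that whatever the algorithm misses is also useless to ERM. The theorem is therefore compatible with a hard phase for Bayesian estimation.

The activation is essential to the argument. For Erf, the other main example of [1], the kernel has $g''(0)=0$. Both (2) and Lemma 6 then fail. We do not prove hardness in that case.

The theorem has several limits. It concerns a designed algorithm, so it does not show that gradient descent succeeds. The student is wider than the teacher by a factor depending on $\varepsilon$, the teacher's readouts are nonnegative, and the square loss requires clipping. Finally, the running time is polynomial only for fixed $K$, which is the order of limits used in [1].

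## References

1. R. Pérez Ortiz, G. Nwemadji, J. Barbier, F. Gerace, A. Ingrosso, C. Lauditi, E. M. Malatesta. Generalization performance of narrow one-hidden layer networks in the teacher-student setting. arXiv:2507.00629.
2. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
3. M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
4. S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.
5. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
6. V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958.
7. S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.
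8. K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.
9. Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
10. S. Akiyama, T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. *ICML*, 2021.
11. B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.
12. E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
13. A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.
14. M. Sellke. Optimizing mean field spin glasses with external field. *Electron. J. Probab.*, 2024.
15. A. Montanari, E. Subag. Solving overparametrized systems of random equations: I. Preprint, 2023.
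16. A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.
17. W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.
18. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
19. M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 2024.
20. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
21. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
22. L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

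# Supplementary Material

## A Notation and the reduction to spread measures

An event has *overwhelming probability* if, for fixed $K$, its complement has probability smaller than every inverse power of $N$. Such estimates hold simultaneously over all states and grid points. We always assume $\|X\|\le2\sqrt P$, which has overwhelming probability for large $K$. For $s\le s_*$, each derivative $\partial_t^n\phi$ with $n\ge1$ is bounded, and $\partial_s\phi=-\frac12\partial_t^2\phi$.

**Teacher bounds.** By Schur's inequality, the entrywise powers of the teacher's Gram matrix have norm at most $A$. Hence the covariance matrix of $(\psi(w_k^\star\cdot x))_k$ has norm at most $A\operatorname{Var}\psi(Z)$, for any $\psi$. The vector field
$$
S(x)=\sqrt K\,\nabla f^\star(x)=\sum_kA_k\mathbf 1\{w_k^\star\cdot x>0\}\,w_k^\star
$$
therefore satisfies $|S|\le C\sqrt K$ and $\|\operatorname{Cov}S\|\le C$. In particular, $f^\star$ is $C$-Lipschitz. We write $S_e=e\cdot S$.

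**Uniform deviations.** For a function class $\mathcal G$, let $\mathfrak R(\mathcal G)=\mathbb E\sup_{F\in\mathcal G}|\hat{\mathbb E}[\epsilon F]|$, with independent random signs $\epsilon_\mu$. Let $\Phi$ be 1-Lipschitz in its second argument. Symmetrization and contraction [21] give
$$
\mathbb E\sup_F\big|(\hat{\mathbb E}-\mathbb E)[\Phi(y,F)-\Phi(y,0)]\big|\le4T\,\mathfrak R(\mathcal G), \tag{4}
$$
where $F$ ranges over signed mixtures of $\mathcal G$ of total mass at most $T$.

**Proof of Lemma 3.** Take $W$ with $\mathcal L(W)\le\min\{\mathcal L(0),\mathcal L^*+\varepsilon/2\}$. Let $\nu_0$ put mass $|w_j|/\sqrt{MNK}$ at $w_j/|w_j|$. Then $f_{\nu_0}=f_W$, and Cauchy–Schwarz gives $J(\nu_0)\le\mathcal L(W)$. Since $\mathcal L(0)\le C$ with probability tending to one, we have $|\nu_0|\le C$. The same mass bound holds for every $\nu_V$.

*The second moment is small.* Contraction gives $\mathfrak R(\{\phi_w:|w|=1\})\le C/\sqrt\alpha$. By (4) and Markov's inequality, $f=f_W$ has population loss at most $C$, with probability at least $1-\varepsilon$. In both tasks, it follows that $\mathbb E[|f|;|f^\star|\le R]\le C_R$ for every $R$. For classification, this uses that both labels have probability bounded below on $\{|f^\star|\le R\}$.

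Let $I_n=K\iint(w\cdot w')^n\,d\nu_0\,d\nu_0\ge0$, and write $g=\sum_ng_nq^n$. The component of $f$ of Hermite degree $n$ has squared norm $g_nI_n$. We have $g_1,g_2>0$, and $I_n\le I_2$ for $n\ge2$. Thus $\|f\|_2\le C\,\mathbb E[fh]$ for some polynomial $h$ of degree at most two with $\|h\|_2=1$. Hypercontractivity gives $\|h\|_4\le3$. Splitting on the event $\{|h|\le R,\ |f^\star|\le R\}$ yields
$$
\|f\|_2\le C_R+CR^{-1/2}\|f\|_2 .
$$
Taking $R$ large gives $I_1,I_2\le C$. Consequently $\|\int ww^\top d\nu_0\|_F\le CK^{-1/2}$.

*Smoothing costs little.* Let $\nu$ be the image of $\nu_0$ under $w\mapsto\sqrt{s_*}\,w$. It is spread. Moreover,
$$
\|f_\nu-f\|_2^2=\sum_ng_n(1-s_*^{n/2})^2I_n ,
$$
which tends to zero as $s_*\to1$, uniformly in $K$.

For $|w|=1$, the difference $\phi_w-\phi_{\sqrt{s_*}w}$ equals $(1-\sqrt{s_*})\,\sigma(w\cdot x)+\psi(w\cdot x)$, where $\psi$ is 1-Lipschitz and bounded by $\sqrt{1-s_*}$. By contraction and Dudley's bound, this class has
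$$
\sqrt\alpha\,\mathfrak R\le C(1-\sqrt{s_*})+C\int_0^{\sqrt{1-s_*}}\sqrt{\log(C/t)}\,dt .
$$
By (4), if $s_*$ is close to 1, then $\hat{\mathbb E}|f_\nu-f|\le\varepsilon/2$ with probability at least $1-\varepsilon$. This proves the first assertion.

*Sampling a student.* Draw $a_1,\dots,a_M$ independently from $\nu/|\nu|$. Set
$$
w_j=\sqrt{NK/M}\,|\nu|\Big(a_j+\sqrt{1-|a_j|^2}\;Z_j\Big),\qquad Z_j\sim\mathcal N(0,I_N/N).
$$
As $N\to\infty$, we have $\|W\|_F^2/(NK)-|\nu|^2\to0$ and $\max_\mu\big||x_\mu|^2/N-1\big|\to0$. The mean of $\hat{\mathbb E}(f_W-f_\nu)^2$ over the sampling is then at most $CK/M$, up to a vanishing term. Take $M$ to be a large multiple of $K$. ∎

## B Conditioning and saturation

Let $\mathbb Q$ be the law under which $\tilde y$ is standard Gaussian and independent of the inputs and the teacher. The true law has density
$$
\prod_\mu\Delta^{-1/2}\exp\Big(\frac{\tilde y_\mu^2}2-\frac{(\tilde y_\mu-f^\star(x_\mu))^2}{2\Delta}\Big) \tag{5}
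$$
with respect to $\mathbb Q$.

Each state is indexed by a deterministic list of grid coordinates and move types. Let $\mathcal F$ be generated by the teacher, by $\tilde y$, and by the history of the path to that state, including $X\Pi_V$. Then $r$, $U$, $V$ and $E$ are $\mathcal F$-measurable. Let $\mathcal F^+$ also contain $X\Pi_E$. Below, $\mathbf G$ denotes a standard Gaussian matrix.

**Lemma 7.**

*(a) Given $\mathcal F$, the law of $X\Pi_V^\perp$ is that of $\Pi_U^\perp\mathbf G\Pi_V^\perp$, reweighted by (5).*

*(b) Given $\mathcal F^+$, the restriction of $X$ to $(V+E)^\perp$ has the law of $\Pi_U^\perp\mathbf G$.*

*(c) Let $\hat u\perp U$ be an $\mathcal F^+$-measurable unit vector. Let $v^+$ be $\Pi_{V+E}^\perp X^\top\hat u$, normalized. There is $G\sim\mathcal N(0,I_P)$, independent of $\mathcal F^+$, such that with overwhelming probability*
$$
|\Pi_{V+E}^\perp X^\top\hat u|=\sqrt N+O(N^{1/4}),\qquad |Xv^+-G-\sqrt N\,\hat u|\le N^{1/4}.
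$$
*Parts (b) and (c) also hold after $O(\log N)$ further queries made from $(U,V+E)$.*

*Proof.* Under $\mathbb Q$, each step reveals a linear function of $X$ chosen from the past. By induction, the unrevealed block $\Pi_U^\perp X\Pi_V^\perp$ remains standard Gaussian. Also $\Pi_UX\Pi_V^\perp=0$. Bayes' rule gives (a). The density (5) depends on $X$ only through $X\Pi_{V+E}$, which gives (b).

For (c), the vector $\mathbf G^\top\hat u$ is independent of the part of $\mathbf G$ orthogonal to $\hat u$. Hence $Xv^+=|\mathbf G^\top\hat u|\,\hat u+\Pi^\perp_{U+\mathbb R\hat u}G$. The estimates follow because $U$ and $V+E$ have dimension $O(\log N)$. The same induction applies to further queries. ∎

**Proof of Lemma 4.** Under $\mathbb Q$, each $V$ is independent of the teacher's span. Cover the unit sphere of that span by a $\delta$-net. The $\mathbb Q$-probability that one of its unit vectors lies within $\delta$ of $V$ is at most $(3/\delta)^K(C\delta)^{N/2}$.

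The event $|\tilde y|^2\le CP$ has probability tending to one, and on it the density (5) is at most $e^{CP}$. Take $\delta=e^{-C'K}$ with $C'$ large, and apply a union bound over states. We obtain $\log\operatorname{vol}(V)\ge-CK^2$ throughout the tree. Also $0\le J_V\le C$. Starting at the root and repeatedly moving to a child that violates saturation must therefore stop within $CK^5$ steps. ∎

By the matrix determinant lemma, adding a unit vector $v\perp V$ multiplies $\operatorname{vol}(V)$ by $1-|\Pi_Ev|^2$. Thus, if $V'$ is a child of a saturated state,
$$
|\Pi_Ev|\le K^{-3/2}\qquad\text{for all unit }v\in V'\cap V^\perp. \tag{6}
$$
The same bound holds when $V$ is replaced by an intermediate space and $E$ by the corresponding hidden space.

## C Integration by parts in a hidden direction

We first use the query at the root. Let $\beta(t)$ be the derivative of $t\mapsto\mathbb E[y\mid f^\star=t]$. It is bounded, and $\mathbb E\beta(f^\star)\ge1/C$. Gaussian integration by parts and $\|\operatorname{Cov}S\|\le C$ give
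$$
\sqrt K\,\mathbb E[yx]=\mathbb E[\beta(f^\star)S]=\mathbb E\beta(f^\star)\,\mathbb ES+O(1).
$$
With probability at least $1-\varepsilon$, we also have $|X^\top y/P-\mathbb E[yx]|\le C/\sqrt K$. We work on this event from now on. Since $X^\top y\in V$, every unit vector $e\perp V$ satisfies
$$
|e\cdot\mathbb ES|\le C,\qquad \hat{\mathbb E}[(1+\zeta^2)S_e^2]\le C . \tag{7}
$$
The second bound is the law of large numbers in the teacher's span, which has dimension at most $K$.

Fix an $\mathcal F$-measurable unit vector $e\in E$, and put $\theta=Xe$. Call a family of $C^1$ functions $(\chi_\mu)$ *admissible* if it is $\mathcal F$-measurable and $|\chi_\mu(0)|+\|\chi'_\mu\|_\infty\le C$. Call it *centered* if $\mathbb E\chi_\mu(Z)=0$ for every $\mu$. We write $\chi$ and $\chi'$ for the vectors of values at $\theta_\mu$.

**Lemma 8.** *With probability tending to one, the following statements hold simultaneously for any polynomial number of states, directions $e$ and admissible families.*

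*(a) $|\hat{\mathbb E}[\theta\chi-\chi']|\le CK^{-1/2}$.*

*(b) If the family is centered, then $|\hat{\mathbb E}\chi|\le CK^{-1/2}$ and $|\Pi_U\chi|\le CK^{-1/4}\sqrt P$.*

*(c) If the family is centered, then $\sqrt\alpha\,\hat{\mathbb E}[\theta\chi-\chi']=\sqrt{\tilde\alpha/\Delta}\;\hat{\mathbb E}[\chi\zeta S_e]+o(1)$.*

*Proof.* Condition on $\mathcal F$ and on the restriction of $X$ to $e^\perp$. By Lemma 7(a), $\theta$ has a density $\pi$ on $U^\perp$ proportional to
$$
\exp\Big(-\frac{|\theta|^2}2-\frac1{2\Delta}\sum_\mu\big(\tilde y_\mu-f^\star(x_\mu)\big)^2\Big).
$$
Let $v=\Pi_U^\perp\chi$ and $t=\pm N^{-1/4}$. The map $T(\theta)=\theta+tv$ is a diffeomorphism of $U^\perp$. Thus $\pi(T\theta)\det\nabla T/\pi(\theta)$ has mean one. Its logarithm is at most $\sqrt N$, except with probability $e^{-\sqrt N}$.

We expand this logarithm at fixed $K$, using $|v|\le C\sqrt P$.

- The Gaussian factor contributes $-t\langle\theta,\chi\rangle+O(t^2P)$.
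- The Jacobian contributes $t\sum_\mu\chi'_\mu+O(|t|\dim U+t^2P)$.
- The likelihood contributes $t\langle v,\zeta S_e\rangle/\sqrt{K\Delta}+O(t^2P)$, plus an error from the set $I$ of samples that cross a kink of the teacher.

The last error is at most $C|t|\,|v|\,|\zeta\mathbf 1_I|$. Each sample in $I$ has either $\min_k|w_k^\star\cdot x_\mu|\le|t|^{1/2}$ or $|v_\mu|\ge|t|^{-1/2}$. Therefore $|I|/P\to0$ and $|\zeta\mathbf 1_I|^2/P\to0$. These limits hold on a single event of probability tending to one, which does not depend on the state or the family.

Dividing by $|t|P$ and using both signs of $t$ gives
$$
\hat{\mathbb E}[\theta\chi-\chi']-\frac{\langle\Pi_U^\perp\chi,\zeta S_e\rangle}{P\sqrt{K\Delta}}\longrightarrow0\qquad(N\to\infty). \tag{8}
$$
Together with (7), this proves (a).

For a centered family, Stein's equation $t\psi_\mu(t)-\psi_\mu'(t)=\chi_\mu(t)$ has a solution with $\|\psi_\mu\|_\infty+\|\psi'_\mu\|_\infty\le3\|\chi_\mu'\|_\infty$ [22, Lemma 2.4]. Applying (a) to $\psi$ proves the first bound in (b).

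For the second, take $u$ in a $1/2$-net of the unit sphere of $U$. Let $I=\{\mu:|u_\mu|>K^{1/4}/\sqrt P\}$, so that $|I|\le PK^{-1/2}$. Apply the first bound to the family $K^{-1/4}\sqrt P\,u_\mu\chi_\mu\mathbf 1_{\mu\notin I}$. It gives $|\langle u\mathbf 1_{I^c},\chi\rangle|\le CK^{-1/4}\sqrt P$. Applying (a) to $t\mapsto t\mathbf 1_{\mu\in I}$ gives $\hat{\mathbb E}[\theta^2\mathbf 1_I]\le CK^{-1/2}$, and hence $|\chi\mathbf 1_I|\le CK^{-1/4}\sqrt P$. This proves (b).

Part (c) follows from (7), (8) and (b). ∎

## D The landscape around a saturated state

For $b\in\mathbb B\cap(V+E)$, define
$$
\kappa_n(b)=\hat{\mathbb E}\big[r^2(\phi_b^{(n)})^2\big],\qquad \Xi_b(t)=\sum_{n\ge1}\frac{\kappa_n(b)}{n!}t^n,\qquad \eta(b)=\frac1P\big|\Pi_U(r\phi_b')\big|^2 .
$$
We will use the Hermite expansion
$$
\phi(t+\delta Z,s+\delta^2)=\sum_{n\ge0}\frac{\delta^n}{n!}\,\partial_t^n\phi(t,s)\,\mathrm{He}_n(Z). \tag{9}
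$$
Taking variances gives $\kappa_n(b)/n!\le(1-|b|^2)^{-n}$. The series for $\Xi_b$ and its derivatives therefore converge geometrically on $[0,s_*-|b|^2]$, uniformly in $b$.

### D.1 An upper bound in the unexplored directions

We use the following form of [17, Theorem 1]. Let $\Lambda$ be a polynomial with nonnegative coefficients and $\Lambda(0)=0$. Consider the centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\Lambda(z\cdot z')/N$. Its expected maximum converges to $\inf_\varphi\mathcal Q(\Lambda,\varphi)$, where
$$
\mathcal Q(\Lambda,\varphi)=\frac12\Big[\Lambda'(0)\varphi(0)+\int_0^1\Big(\Lambda''\varphi+\frac1\varphi\Big)\Big].
$$
The infimum is over continuous, positive, nonincreasing, concave functions $\varphi$. By rotation invariance, the linear term of $\Lambda$ plays the role of the external field in [17].

**Lemma 9.** *Let $F_\mu$ be $\mathcal F^+$-measurable functions with $|F_\mu'(0)|+\|F_\mu''\|_\infty\le C$. Let $F_{\mu n}$ be their orthonormal Hermite coefficients, and set*
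$$
\Lambda(t)=\frac1P|\Pi_U^\perp F_{\cdot1}|^2\,t+\sum_{n\ge2}\hat{\mathbb E}[F_{\cdot n}^2]\,t^n .
$$
*With overwhelming probability, all unit vectors $z\perp V+E$ satisfy*
$$
\frac1{\sqrt{NP}}\sum_\mu\big(F_\mu(x_\mu\cdot z)-F_{\mu0}\big)\le\inf_\varphi\mathcal Q(\Lambda,\varphi)+o(1).
$$

*Proof. Removing the projection.* By Lemma 7(b), we may write $Xz=\Pi_U^\perp\mathbf Gz$. Put $\tilde F_\mu(t)=F_\mu(t)-F_{\mu0}-F_{\mu1}t$. The linear parts sum to a Gaussian process with covariance $\Lambda'(0)\,z\cdot z'/N$.

Let $U'=U+\mathbb RF_{\cdot1}$, and obtain $\mathbf G'$ from $\mathbf G$ by resampling $\Pi_{U'}\mathbf G$. Then $\mathbf G'$ is independent of the linear process. The difference $Xz-\mathbf G'z$ lies in $U'$ and has norm at most $3\sqrt N$.

For unit vectors $u\in U'$ and $z$, the variable $\langle u,\tilde F'(\mathbf G'z)\rangle$ is centered and $C$-Lipschitz in $\mathbf G'$. Gaussian concentration and a $1/K$-net give
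$$
\sup_z|\Pi_{U'}\tilde F'(\mathbf G'z)|\le C\sqrt{N\log K}.
$$
By Taylor's formula, replacing $Xz$ by $\mathbf G'z$ in the nonlinear parts changes the process by at most $C\sqrt{\log K/\alpha}$. Call the resulting process $Y$.

*Gaussian replacement.* The process $Y$ is $C\sqrt K$-Lipschitz, so we may restrict it to a $1/K$-net of size at most $(3K)^N$. Replace its maximum by
$$
\frac1{\beta N}\log\sum_ze^{\beta NY(z)},\qquad\beta=K^{1/8}.
$$
This costs at most $\log(3K)/\beta$.

Row $\mu$ contributes $\log\langle e^{t\tilde F_\mu}\rangle$ to the logarithm, where $t=\beta/\sqrt\alpha$ and $\langle\cdot\rangle$ is the Gibbs average without that row. Following Lindeberg's method, replace the row by a centered Gaussian process with the same covariance. The expected contributions agree to second order in $t$.

Their third derivatives are at most $C\langle|\tilde F_\mu|^3e^{t\tilde F_\mu}\rangle\langle e^{-t\tilde F_\mu}\rangle$. This has bounded expectation, because the marginals of the row are uniformly subexponential. Replacing all rows therefore changes the expected soft maximum by at most $CPt^3/(\beta N)=C\beta^2/\sqrt\alpha$.

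By Jensen's inequality, each row's contribution has bounded exponential moments of both signs, given the other rows. The martingale Bernstein inequality shows that the soft maximum is within $1/K$ of its mean with overwhelming probability.

*The Gaussian maximum.* The new process has covariance $\Lambda(z\cdot z')/N$, and $\Lambda''(1)\le C$. By Sudakov–Fernique comparison with a linear process, the terms of degree above $n_0$ contribute at most $C/\sqrt{n_0}$ to its expected maximum. Apply the cited formula to the remaining polynomial. The convergence is uniform over bounded coefficients, since the expected maximum is equicontinuous in them. Truncation only decreases $\mathcal Q$, so letting $n_0\to\infty$ finishes the proof. ∎

Apply the lemma to $F_\mu(t)=r_\mu\phi(x_\mu\cdot b+\sqrt T\,t,s_*)$, where $T=s_*-|b|^2$. Using (9) and rescaling $\varphi$ to $[0,T]$, we obtain
$$
\Psi(b+z)-\Psi(b)\le\frac12\Big[\big(\Xi_b'(0)-\eta(b)\big)\varphi(0)+\int_0^T\Big(\Xi_b''\varphi+\frac1\varphi\Big)\Big]+o(1) \tag{10}
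$$
for all $z\perp V+E$ with $|z|^2=T$.

### D.2 The value reached by an ascent

**Lemma 10.** *Fix $L$. At a saturated state, every ascent of length $L$ from $a$ satisfies*
$$
\Psi(a_L)-\Psi(a)=\sum_{j<L}\delta_jh_j+o(1).
$$
*Here $h_j\ge0$ is defined by $h_0^2=\Xi_a'(0)-\eta(a)$ and $h_j^2=\Xi_a'(t_j)-\Xi_a'(t_{j-1})$, where $t_j=\sum_{i<j}\delta_i^2$.*

*Proof.* Let $u_j=r\phi'_{a_j}$, and let $U_j$ be the space $U$ just before this query. Put $\hat h_j=|\Pi_{U_j}^\perp u_j|/\sqrt P$. By (6) and Lemma 7(c),
$$
|Xv_j-G_j-\sqrt N\,\hat u_j|\le C\sqrt N/K ,
$$
where each $G_j$ is standard Gaussian and independent of the past. Taylor expansion gives
$$
\Psi(a_{j+1})=\sqrt\alpha\,\hat{\mathbb E}\big[r\phi(Xa_j+\delta_jG_j,|a_{j+1}|^2)\big]
+\frac{\delta_j}{\sqrt P}\big\langle\hat u_j,\,r\,\partial_t\phi(Xa_j+\delta_jG_j,|a_{j+1}|^2)\big\rangle+O(K^{-1/2}).
$$
By (9), the two main terms have conditional means $\Psi(a_j)$ and $\delta_j\hat h_j$. Both are $C/\sqrt N$-Lipschitz in $G_j$, so they concentrate with overwhelming probability.

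It remains to identify $\hat h_j$. We have $\hat h_0=h_0$. Up to an error of norm $C\sqrt N$, the vector $u_{j+1}-u_j$ has conditionally independent, bounded, centered entries. Its projection on $U_{j+1}$ is therefore $o(1)\sqrt P$. Since $u_j\in U_{j+1}$,
$$
\hat h_{j+1}^2=\frac{|u_{j+1}|^2-|u_j|^2}P+o(1).
$$
Finally, $Xa_j$ differs from $Xa+\sum_{i<j}\delta_iG_i$ by at most $C_L\sqrt N$. Concentration and (9) give $|u_j|^2/P=\Xi'_a(t_j)+o(1)$. ∎

### D.3 Local stability in the hidden directions

Fix a grid in $E$ of the same kind as the grid in $V$.

**Lemma 11.** *At a saturated state, let $a$ be a grid point of $V$, and let $e$ be the direction of a nonzero grid point of $E$. With $\theta=Xe$,*
$$
\sqrt\alpha\,\hat{\mathbb E}[r\phi_a'\theta]=o(1),\qquad \sqrt\alpha\,\hat{\mathbb E}\big[r\phi_a''(\theta^2-1)\big]\le\sqrt{\kappa_2(a)}+o(1).
$$

*Proof.* The first quantity is the inner product of $e$ with $\Pi_V^\perp X^\top(r\phi_a')/\sqrt{NP}$. This vector belongs to a child and has norm at most $C\sqrt K$. Apply (6).

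The second quantity is $e^\top H_ae$. Put $d=\sqrt{\kappa_2(a)}$. Lemma 9, with $F_\mu(t)=D_{\mu\mu}t^2$ and constant $\varphi$, bounds the quadratic form of $H_a$ by $2d+o(1)$ on unit vectors of $(V+E)^\perp$. The spectral child contains a unit vector whose Rayleigh quotient is at least $\lambda_{\max}(H_a)-1/K$. Using (6) and $\|H_a\|\le C\sqrt K$, we conclude that
$$
\lambda_{\max}(H_a)\le2d+o(1). \tag{11}
$$

For the analysis, start from $(U,V+E)$ with $v_0=e$. Successively query $DXv_j$, and call the new direction $v_{j+1}$. The matrix $(v_i^\top H_av_j)$ is tridiagonal. Lemma 7(c) shows that its diagonal entries after the first are $o(1)$, and that
$$
v_{j+1}^\top H_av_j=|\Pi_{U_j}^\perp DXv_j|/\sqrt P+o(1).
$$
The right side is $d+o(1)$. For $j\ge1$, this holds because $Xv_j$ is within $C\sqrt N$ of a Gaussian vector independent of $U_j$. For $j=0$, Lemma 8(a) gives $|D\theta|^2/P=d^2+o(1)$, and Lemma 8(b) makes $\Pi_UD\theta$ negligible.

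Test (11) on $\sum_{j\le L}\beta^jv_j$, with $0<\beta<1$. This gives
$$
e^\top H_ae\le2d\Big(\sum_{j\le L}\beta^{2j}-\sum_{j<L}\beta^{2j+1}\Big)+o(1).
$$
The bracket tends to $1/2$ as $L\to\infty$ and then $\beta\to1$. ∎

## E Typical neurons of a spread measure

Fix a state and a spread measure $\nu$. Write each $w$ in its support as $a+c+z$, with $a\in V$, $c\in E$ and $z\perp V+E$. Round $a$ and $c$ toward zero onto their grids, and lengthen $z$ to keep $|w|^2=s_*$. This moves $w$ by at most $CK^{-2}$. It changes $\Psi$ by $o(1)$ and preserves spreadness up to the constant. We therefore assume that $a$ and $c$ are grid points.

Write $c=\gamma e$ with $|e|=1$, and set
$$
b=a+c,\qquad \theta=e\cdot x,\qquad p_k=a\cdot w_k^\star,\qquad t_k=e\cdot w_k^\star .
$$
If $c=0$, all terms below involving $e$ are omitted. Define
$$
m_k=\int_0^\gamma\!\!\int_0^\delta\frac{g''(p_k+\delta't_k)}{g''(p_k)}\,d\delta'\,d\delta . \tag{12}
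$$
Let $m$ be the average of the $m_k$ with the nonnegative weights $A_kt_k^2g''(p_k)$. If all the weights vanish, take $m=m_1$. Since $|p_k+\delta't_k|\le\sqrt{s_*}$, we have $0\le m\le C\gamma^2$. Put
$$
\chi_w=\int_0^\gamma(\phi'_{a+\delta e}-\phi_a')\,d\delta-m\,\theta\,\phi_a'' .
$$
As a function of $\theta$, this is centered and admissible. The identity $\partial_\delta\phi_{a+\delta e}=(\theta-\partial_e)\phi'_{a+\delta e}$ gives
$$
\phi_b-\phi_a=(\theta\chi_w-\partial_e\chi_w)+\gamma\,\theta\phi_a'+m\,(\theta^2-1)\phi_a'' . \tag{13}
$$

Our choice of $m$ makes the first term orthogonal to the teacher. Indeed, $\theta\phi_a'$ and $(\theta^2-1)\phi_a''$ are the first two derivatives of $\phi_{a+\delta e}$ at $\delta=0$. By Gaussian integration by parts, (1) and Taylor's formula,
$$
\mathbb E[\chi_wS_e]=\sqrt K\,\mathbb E\big[f^\star(\theta\chi_w-\partial_e\chi_w)\big]=\sum_kA_kt_k^2g''(p_k)(m_k-m)=0 . \tag{14}
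$$

The residual $r$ may depend on the data in a complicated way. The next lemma uses only that it is bounded.

**Lemma 12.** *Let $\varrho^2=\hat{\mathbb E}r^2$. For each fixed $n\ge1$, the integrals with respect to $\nu$ of*
$$
\big|\kappa_n(a)-\varrho^2g^{(n)}(|a|^2)\big|,\qquad \big|\kappa_n(b)-\varrho^2g^{(n)}(|b|^2)\big|,\qquad \big|\hat{\mathbb E}[r\zeta\chi_wS_e]\big|
$$
*are $o(1)$.*

*Proof. A general bound.* Let the functions $\Gamma_w$ be centered and belong to a fixed class with $\mathfrak R=o(1)$. Let $(\rho_\mu)$ be any bounded weights. Choose signs $\epsilon_w$ so that, with $F=\int\epsilon_w\Gamma_w\,d\nu$,
$$
\int\big|\hat{\mathbb E}[\rho\Gamma_w]\big|\,d\nu=\hat{\mathbb E}[\rho F]\le\|\rho\|_\infty\Big(\sqrt{\mathbb E|\nabla F|^2}+o(1)\Big). \tag{15}
$$
The inequality follows from (4) and the Gaussian Poincaré inequality. For any orthogonal projection $\Pi$, spreadness and Cauchy–Schwarz give
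$$
\Big|\int\beta(w)\,\Pi w\,d\nu\Big|^2\le CK^{-1/2}\int\beta^2\,d\nu . \tag{16}
$$

Each class used below has $O(N)$ bounded parameters and bounded radius in empirical $L^2$. In that norm it is $C\sqrt K$-Lipschitz in the parameters. A net of size $K^{CN}$ therefore gives $\mathfrak R\le C\sqrt{\log K/K}$.

*The first two quantities.* Take $\rho=r^2$ and $\Gamma_w=(\phi_a^{(n)})^2-g^{(n)}(|a|^2)$, which is centered by (1). Its gradient is a bounded multiple of $a=\Pi_Vw$. Apply (15) and (16). The same argument works for $b$.

*The third quantity.* Fix a large $R$. Let $\tilde\zeta$ be $\zeta$ clipped to $[-R,R]$, and obtain $\tilde\chi_w$ from $\chi_w$ by clipping its argument $\theta$ in the same way. Obtain $\tilde S$ from $S$ by replacing $\mathbf 1\{t>0\}$ with $\mathbb P(Z\le Rt)$. Then $\tilde S$ is $CR$-Lipschitz, and $S-\tilde S$ is centered with covariance of norm at most $C/R$.

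We have $\hat{\mathbb E}\chi_w^2\le C$. Each of
$$
\hat{\mathbb E}[(\zeta-\tilde\zeta)^2S_e^2],\qquad \hat{\mathbb E}[\zeta^2(S_e-\tilde S_e)^2],\qquad \hat{\mathbb E}(|\theta|-R)_+^2
$$
is at most $C/R+o(1)$. For the first two, use the law of large numbers as in (7). For the third, the norm of $(|Xe|-R)_+$ is 1-Lipschitz in $X$, so Gaussian concentration and a $1/K$-net of directions apply. By Cauchy–Schwarz, the three replacements change $\hat{\mathbb E}[r\zeta\chi_wS_e]$ by at most $C/\sqrt R+o(1)$. Likewise, (14) gives $|\mathbb E[\tilde\chi_w\tilde S_e]|\le C/\sqrt R$.

Now take $\rho=r\tilde\zeta$ and $\Gamma_w=\tilde\chi_w\tilde S_e-\mathbb E[\tilde\chi_w\tilde S_e]$. This class is parametrized by $(a,e,\gamma,m)$, subject to $|e\cdot\mathbb ES|\le C$. We have
$$
\nabla F=\int\epsilon_w\tilde S_e\,\nabla\tilde\chi_w\,d\nu+(\nabla\tilde S)\int\epsilon_w\tilde\chi_w\,e\,d\nu .
$$
Both $\nabla\tilde\chi_w$ and $\tilde\chi_we$ are linear combinations of $a$ and $c$ with coefficients bounded by $C_R$. By (16), $\mathbb E|\nabla F|^2\le C_RK^{-1/2}$. Apply (15), and then let $R\to\infty$. ∎

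## F Proof of Proposition 5

We work along any sequence of instances with $K\to\infty$ on which the error terms above vanish. This suffices, because there are only countably many such terms.

**Step 1: reduction to typical neurons.** Every $w$ in the support of $\nu$ satisfies $\Psi(w)\le\tau+C$. Indeed, (10) with $\varphi=1$ bounds $\Psi(w)-\Psi(b)$. Lemma 8(b), applied to $r(\phi_b-\phi_a)$, bounds $\Psi(b)-\Psi(a)$. Finally, $\Psi(a)\le\tau$.

By Lemma 12 and a diagonal argument, we may discard a set of vanishing $\nu$-mass so that its three quantities tend to zero uniformly on the rest, for each $n$. It remains to show that any sequence of remaining neurons satisfies
$$
\limsup\,(\Psi(w)-\tau)\le\sqrt{1-s_*}. \tag{17}
$$

Pass to a subsequence along which $\varrho$, $|a|^2$, $\gamma$, $m$ and $\eta(a)$ converge. Denote the limits by $\varrho$, $s$, $\gamma$, $m$ and $\eta$. Also let $(p_k,t_k)$ converge to $(p,t)$ for an index $k$ maximizing $m_k$. Put $\xi=\varrho^2g$.

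The series $\Xi_a$ and $\Xi_b$ converge, with their derivatives, to the expansions of $\xi$ at $s$ and at $s+\gamma^2$, without their constant terms. In particular, $\eta\le\xi'(s)$. Lemma 8(b), applied to $r(\phi'_b-\phi'_a)$, shows that $\eta(b)\to\eta$ as well.

Multiply (13) by $r$ and average over the samples. Lemmas 8(c) and 12 remove the first term, and Lemma 11 controls the other two. Hence
$$
\limsup\,\big(\Psi(b)-\Psi(a)\big)\le m\sqrt{\xi''(s)} . \tag{18}
$$
If $\varrho=0$, then (18) and (10), with a large constant $\varphi$, already prove (17). Assume from now on that $\varrho>0$.

**Step 2: the ground state value.** For $s'\in[s,1)$, let $q=q(s')\in[s',1)$ solve
$$
(q-s')\,\xi''(q)=\xi'(q)-\eta . \tag{19}
$$
The difference of the two sides is nonpositive at $s'$, strictly increasing, and tends to infinity at 1. The solution therefore exists and is unique. Define
$$
\mathcal E(s')=(q-s')\sqrt{\xi''(q)}+\int_q^1\sqrt{\xi''}.
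$$
For $s'>s$, differentiating (19) gives $(q-s')\,\xi'''(q)\,dq=\xi''(q)\,ds'$. It follows that
$$
\mathcal E'(s')=-\tfrac12\sqrt{\xi''(q(s'))}. \tag{20}
$$

Take $s'=s+\gamma^2$, and use $\varphi(x)=\xi''(\max\{s'+x,q(s')\})^{-1/2}$ in (10). This function is nonincreasing and concave by (2). Extending the integral to $1-s'$ and using (19), we obtain
$$
\limsup\,\big(\Psi(w)-\Psi(b)\big)\le\mathcal E(s+\gamma^2). \tag{21}
$$

**Step 3: an ascent reaches the ground state.** Let $q=q(s)$. Set $s_0=s$ and
$$
s_{j+1}=s+\frac{\xi'(s_j)-\eta}{\xi''(q)} .
$$
The iterated map is increasing and strictly convex. By (19), it is tangent to the identity at $q$. Hence $s_j\uparrow q$.

Choose $\delta_j^2=s_{j+1}-s_j$. The limiting coefficients in Lemma 10 are then $h_j=\delta_j\sqrt{\xi''(q)}$, so $\sum_j\delta_jh_j$ approaches $(q-s)\sqrt{\xi''(q)}$. After sufficiently many such steps, continue with a fine uniform partition up to a point close to 1. The additional terms are Riemann sums for $\int_q^1\sqrt{\xi''}$. Thus finite sequences achieve a sum arbitrarily close to $\mathcal E(s)$.

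Now stop the sequence at $s_*$. By Cauchy–Schwarz and $\sum_jh_j^2\le\xi'(1)\le1$, this loses at most $\sqrt{1-s_*}$. For large $K$, the stopped sequence is approximated by one of the algorithm's ascents. Lemma 10 gives
$$
\liminf\,\big(\tau-\Psi(a)\big)\ge\mathcal E(s)-\sqrt{1-s_*}. \tag{22}
$$

**Step 4: the hidden component brings no net gain.** For $0\le\delta\le\gamma$, let $q=q(s+\delta^2)$. By (19) and $\eta\le\xi'(s)$,
$$
\delta^2\le q-s-\frac{g'(q)-g'(s)}{g''(q)}=\int_s^q\Big(1-\frac{g''(x)}{g''(q)}\Big)dx .
$$
Since $a\perp e$ and $|w_k^\star|=1$, the pair $(p,t)$ satisfies the hypothesis of Lemma 6. Apply that lemma to every $\delta'\le\delta$ in (12), and then use (20):
$$
m\sqrt{\xi''(s)}\le\int_0^\gamma\delta\,\sqrt{\xi''\big(q(s+\delta^2)\big)}\,d\delta=\mathcal E(s)-\mathcal E(s+\gamma^2).
$$
With (18) and (21), this gives $\limsup\,(\Psi(w)-\Psi(a))\le\mathcal E(s)$. Comparing with (22) proves (17), and hence Proposition 5. ∎
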